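# Bayesian Compressed Sensing with a Prior That Is Too Sparse: Instability and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noiseless measurements, the posterior built from a Gauss–Bernoulli prior reconstructs a sparse signal exactly once the measurement rate $\alpha$ exceeds the density $\rho$, even if the parameters of the prior are wrong. We ask whether this survives when the zeros of the signal are replaced by Gaussian components of small variance $\epsilon$. For iid Gaussian matrices and Gaussian large components we prove that it does not. At every rate $\rho<\alpha<1$, the large-system mean-squared error of the posterior mean exceeds a positive constant independent of $\epsilon>0$. We then let the prior give variance $\epsilon^\kappa$ to the small components, and send $\epsilon\to0$ after the large-system limit. There are exponents $1<\kappa_-\le\kappa_+<\infty$ such that the error vanishes for $0<\kappa<\kappa_-$ and stays bounded away from zero for $\kappa>\kappa_+$. The two exponents coincide after passing to a subsequence of system sizes. As a consequence, above its usual threshold and for small $\epsilon$, suitably stopped message passing with the Gauss–Bernoulli prior beats the exact posterior mean that it is designed to compute.

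## I. Introduction

Noiseless compressed sensing is unusually tolerant of a wrong signal model. Krzakala et al. [2], [3] showed that Bayesian reconstruction with a Gauss–Bernoulli (spike-and-slab) prior is exact whenever there are more measurements than non-zero components. The prior need not match the signal.

Barbier, Krzakala, Mézard and Zdeborová [1] then considered approximately sparse signals, in which the zeros become Gaussian components of small variance $\epsilon$. They obtained the phase diagram for a decoder that knows $\epsilon$. In their closing discussion they report that the message passing algorithm G-AMP has a larger error when it is run as if $\epsilon$ were zero. They also argue that the qualitative picture does not require a matched model.

We ask what the exact posterior does in that experiment and, more generally, by how much a Bayesian decoder may underestimate $\epsilon$. One might expect the error to vanish with $\epsilon$ in any case, as it does for $\ell_1$ minimization at a sufficient measurement rate. We find that the variance may be underestimated by a power of $\epsilon$, but not by an arbitrary power. Assuming exact sparsity causes an error of order one.

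### A. Definitions

Fix $0<\rho<\alpha<1$, and put $K=\lfloor\rho N\rfloor$, $M=\lfloor\alpha N\rfloor$, $n=N-M$ and $\beta=1-\alpha$. The signal has components $s_i=\sigma_iz_i$, where the $z_i$ are independent standard Gaussians. We take $\sigma_i^2=1$ on a set $S$ of $K$ indices, unknown to the decoder, and $\sigma_i^2=\epsilon\le1$ elsewhere. The measurements are $y=Fs$, where the $M\times N$ matrix $F$ has iid $\mathcal N(0,1/N)$ entries.

The decoder uses the prior
$$\hat P(x)=\prod_{i=1}^N\big[\hat\rho\,\mathcal N(x_i;0,1)+(1-\hat\rho)\,\mathcal N(x_i;0,\hat\epsilon)\big].\tag{1}$$
Here $0\le\hat\epsilon\le1$, and $\hat\rho\in(0,1)$ is fixed but arbitrary. The Gauss–Bernoulli prior is the case $\hat\epsilon=0$.

Let $J$ be the set of components drawn from the second term of (1). Its prior probability is $w_J=\hat\rho^{N-|J|}(1-\hat\rho)^{|J|}$. Let $V_J$ be diagonal, with entries $\hat\epsilon$ on $J$ and $1$ elsewhere. The posterior law of $J$ is
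$$\hat P(J\mid y)\propto w_J\det(FV_JF^T)^{-1/2}e^{-Q_J/2},\qquad Q_J=y^T(FV_JF^T)^{-1}y.\tag{2}$$
Given $J$, the vector $x$ is $\mathcal N(0,V_J)$ conditioned on $Fx=y$.

If $\hat\epsilon=0<\epsilon$, then almost surely $y$ is not spanned by fewer than $M$ columns. The posterior is then (2) restricted to $|J|\le n$. At fixed $N$, this posterior and its mean are the limits of those with $\hat\epsilon\downarrow0$, because $Q_J$ grows like $1/\hat\epsilon$ when $|J|>n$.

We write $\langle\cdot\rangle$ for posterior averages and study the mean-squared error (MSE)
$$E_N(\epsilon,\hat\epsilon)=\frac1N\,\mathbb E\,|\langle x\rangle-s|^2.$$

### B. Related works

The identity $E_N(0,0)=0$ for $M>K$, whatever $\hat\rho$, is the optimality property of [2], [3]. The matched case $\hat\epsilon=\epsilon$, $\hat\rho=\rho$ is the subject of [1].

The closest robustness theorem we know is due to Jalal, Karmalkar, Dimakis and Price [4]. They show that posterior sampling tolerates a wrong prior if its Wasserstein distance to the true one is at most of the order of the measurement noise in the likelihood. This is analogous to $\hat\epsilon\gtrsim\epsilon$ here, and gives no information when $\hat\epsilon\ll\epsilon$. Exact asymptotics under mismatch are known for linear regression with a Gaussian prior [5]. See [6] for posterior marginals in generalized linear models.

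Misspecified posteriors are known to behave badly in other settings. The perturbations in [7] are chosen adversarially, and the inconsistency in [8] comes from heteroskedastic noise. Here the perturbation is white Gaussian noise on the signal, and it is arbitrarily weak.

Our proofs borrow several ideas. Passing to the kernel of $F$ is the duality between sparse recovery and error correction used in [9]. Fitting a Gaussian vector by the best subset of random columns was studied with replicas in [10]. We treat a limit of that problem by a second moment calculation like the one for the symmetric perceptron [11], followed by concentration in the manner of Frieze [12].

### C. Our contribution

**Theorem 1.** *There is $c=c(\alpha,\rho,\hat\rho)>0$ such that*
$$\liminf_{N\to\infty}E_N(\epsilon,0)\ge c\qquad\text{for every }\epsilon\in(0,1].$$

Thus the large-system error of the Gauss–Bernoulli posterior mean jumps at $\epsilon=0$, at every measurement rate between $\rho$ and $1$.

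The second theorem locates the breakdown. Let $h$ be the binary entropy in nats, and set
$$H=(1-\rho)\,h\!\left(\frac{\beta}{1-\rho}\right).$$
There are $e^{NH+o(N)}$ ways to complete $S$ to a set of $M$ columns. In (9) we define constants $0<\Delta_-\le\Delta_+<\infty$, depending only on $\alpha,\rho,\hat\rho$. They are the lower and upper limits of one quantity: the advantage in free entropy of solutions far from the signal. Put
$$\kappa_-=1+\frac H{\Delta_+},\qquad\kappa_+=1+\frac H{\Delta_-}.$$

**Theorem 2.**

*(a) Let $0<\kappa<\kappa_-$ and $0<a<\min(1,\kappa)$. For all small enough $\epsilon>0$,*
$$\limsup_{N\to\infty}E_N(\epsilon,\epsilon^\kappa)\le4\epsilon^a.$$

*(b) Let $\kappa>\kappa_+$. There is $c>0$ such that, for all small enough $\epsilon>0$,*
$$\liminf_{N\to\infty}\ \inf_{0\le\hat\epsilon\le\epsilon^\kappa}E_N(\epsilon,\hat\epsilon)\ge c.$$

*(c) Both statements hold along any sequence of sizes $N$, with $\Delta_\pm$ computed along that sequence. Every such sequence has a subsequence on which $\kappa_-=\kappa_+$.*

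No estimator has asymptotic MSE below $\beta\epsilon$. For $1\le\kappa<\kappa_-$ the error is therefore $\epsilon^{1+o(1)}$, the best possible exponent. If $\hat\rho\le\alpha$ we also obtain
$$\kappa_-\ge1+\frac H{h(\alpha)-H+\rho/2}.\tag{3}$$
For $\hat\rho=\rho=0.2$ and $\alpha=0.4$ this gives $\kappa_->2.39$. Assuming variance $\epsilon^2$ then preserves the optimal exponent, while assuming variance $0$ causes an error of order one.

## II. The mismatched posterior and its far branch

We write "whp" for probability tending to one as $N\to\infty$ at fixed $\epsilon$, uniformly in $\hat\epsilon$ over the stated range. "Small $\epsilon$" means below a bound that may depend on parameters already fixed, but not on $N$ or $\hat\epsilon$. Constants $c,C$ in the proofs depend only on $\alpha,\rho,\hat\rho$.

### A. Reminder of the kernel representation

The kernel of $F$ is a uniformly random subspace. We may thus write it as the range of an $N\times n$ matrix $G$ with iid standard Gaussian entries, independent of $s$. Denote its rows by $g_i$, and the submatrix with rows in $J$ by $G_J$. Whp all singular values of $G$ lie in $[c\sqrt N,2\sqrt N]$. The solutions of $Fx=y$ are
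$$x=s+Gu,\qquad u\in\mathbb R^n.$$

Normalize $du$ so that the unit ball has volume one. The radial measure is then $nt^{n-1}dt$. Put $\phi_v(t)=v^{-1/2}e^{-t^2/2v}$. For $\hat\epsilon>0$, the posterior law of the pair $(J,u)$ is proportional to the measure
$$dZ=w_J\prod_{i\in J}\phi_{\hat\epsilon}(x_i)\prod_{i\notin J}\phi_1(x_i)\,du.$$
Write $Z(\cdot)$ for the weight of an event, $Z$ for the total weight, and $Z_J$ for the weight of a set $J$. We have $Q_J=\min_ux^TV_J^{-1}x$, and Gaussian integration gives
$$Z_J=w_J\,\Gamma_n\,\hat\epsilon^{-|J|/2}\det(G^TV_J^{-1}G)^{-1/2}e^{-Q_J/2},\tag{4}$$
where $\Gamma_n=2^{n/2}\Gamma(n/2+1)=(n/e)^{n/2}e^{o(N)}$. Equivalently,
$$Z_J=w_J\,B\,\det(FV_JF^T)^{-1/2}e^{-Q_J/2},\qquad B=\Gamma_n\sqrt{\frac{\det FF^T}{\det G^TG}}.\tag{5}$$
The quantity $N^{-1}\log B$ converges in probability to a constant. Formula (5) defines $Z_J$ also at $\hat\epsilon=0$ when $|J|\le n$. To bound (4) from below we use that, whp,
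$$G^TV_J^{-1}G\preceq\hat\epsilon^{-1}G_J^TG_J+4NI\quad\text{for all }J.\tag{6}$$

For fixed $u$, the $x_i$ are independent centered Gaussians of variance $\sigma_i^2+|u|^2$. Hence
$$\mathbb E\,\phi_v(x_i)=(v+\sigma_i^2+|u|^2)^{-1/2}.\tag{7}$$
Bound this by $1$ on $S$ and by $1/|u|$ elsewhere, and integrate over $u$. For every $D>0$ we get
$$\mathbb E\,Z(|u|^2\ge D)\le n\,D^{-(M-K)/2}.\tag{8}$$

### B. The free entropy gap

At $\epsilon=\hat\epsilon=0$, each set $J\subset S^c$ of size $n$ forces $x=s$. Multiplying the number of these sets by their typical weight gives $e^{N\Phi_0+o(N)}$, where
$$\Phi_0=H+\alpha\log\hat\rho+\beta\log(1-\hat\rho)-\rho/2.$$
We compare this reference value with
$$W_\delta(\epsilon,\hat\epsilon)=\sum_{|J|\le n-\delta N}Z_J,\qquad0<\delta<\beta.$$
Let $\Phi_N(\delta)$ be the smallest median of $N^{-1}\log W_\delta(0,0)$. Define
$$\Delta_-=\sup_\delta\liminf_N\Phi_N(\delta)-\Phi_0,\qquad\Delta_+=\sup_\delta\limsup_N\Phi_N(\delta)-\Phi_0.\tag{9}$$

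**Lemma 1.** *Fix $\delta\in(0,\beta)$ and $\gamma>0$. If $\epsilon,\hat\epsilon\ge0$ are small enough, then whp*
$$|N^{-1}\log W_\delta(\epsilon,\hat\epsilon)-\Phi_N(\delta)|\le\gamma.$$

*Proof.* An $m\times l$ standard Gaussian matrix with $l\ge m\ge2$ satisfies [13, Prop. A.3]
$$\mathbb P(\sigma_{\min}\le t)\le\left(\frac{et\sqrt l}{l-m+1}\right)^{l-m+1}.$$
Take $m=M$, $l=M+\lceil\delta N\rceil$, and $t$ a small multiple of $\sqrt N$. A union bound over sets of columns shows that whp $FV_JF^T\succeq c_\delta I$ for all $|J|\le n-\delta N$, with $c_\delta>0$. Also $\|F\|\le2$ and $|z|\le2\sqrt N$ whp.

Starting from this event, change $F$ in operator norm, $s/\sqrt N$ in Euclidean norm, and $\hat\epsilon$, each by at most a small amount $\eta$. By (5), every $N^{-1}\log(Z_J/B)$ in the sum changes by at most $C_\delta\eta$. The same then holds for $N^{-1}\log(W_\delta/B)$. This reduces the claim to concentration at $\epsilon=\hat\epsilon=0$.

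There $N^{-1}\log(W_\delta/B)$ is a function of the standard Gaussian vector $(\sqrt NF,z)$. By Gaussian isoperimetry, this vector is whp within distance $N^{1/4}$ of a point where the function is at most its median, and of a point where it is at least its median. Apply the previous bound with $\eta=N^{-1/4}$, and use the convergence of $N^{-1}\log B$. ∎

The next lemma is the source of the instability. Allowing $J$ to contain the components of $S$ with magnitude below $\tau$ gains entropy of order $\tau$. The energy of these components is only of order $\tau^3$.

**Lemma 2.** *We have $0<\Delta_-\le\Delta_+<\infty$. If $\hat\rho\le\alpha$, then $\Delta_+\le h(\alpha)-H+\rho/2$, which gives (3).*

*Proof.* For $|J|<n$ and $\hat\epsilon>0$, (7) gives
$$\mathbb EZ_J\le w_J\Big(\int_0^1nt^{n-1-|J|}dt+\int_1^\infty nt^{n-1-N}dt\Big)\le2nw_J.$$
By Markov's inequality and Lemma 1,
$$\Phi_0+\Delta_+\le\lim_NN^{-1}\log\sum_{|J|\le n}w_J\le0.$$
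For $\hat\rho\le\alpha$ the limit equals $h(\alpha)+\alpha\log\hat\rho+\beta\log(1-\hat\rho)$. This proves the upper bounds.

For the lower bound take $\epsilon=\hat\epsilon=0$, a small $\tau>0$, $\delta=\tau^{3/2}$ and $k=\lceil\delta N\rceil$. Condition on a typical $s$. The set $\{i:|s_i|\le\tau\}$ has asymptotic density $1-\rho+\rho\,\mathbb P(|z_1|\le\tau)$. Let $\mathcal J$ be the family of its subsets of size $n-k$. The function $b\mapsto b\,h(\beta/b)$ has derivative $\log(b/(b-\beta))>0$, so
$$N^{-1}\log|\mathcal J|\ge H+c\tau-C\delta\log(1/\delta).$$

Fix $J\in\mathcal J$. Then $|s_J|^2\le\tau^3N$. The vector $u=-G_J^T(G_JG_J^T)^{-1}s_J$ gives $x_J=0$, and $|u|^2$ has the law of $|s_J|^2/\chi^2_{k+1}$. Since $u$ is independent of the rows outside $J$, whp
$$Q_J\le|x|^2\le(\rho+2\tau^3/\delta)N.$$
By (6), the limit of $\hat\epsilon^{|J|}\det(G^TV_J^{-1}G)$ as $\hat\epsilon\downarrow0$ is at most $(4N)^k\det G_JG_J^T$. Moreover $\mathbb E\det G_JG_J^T=n!/k!$ and $\Gamma_n^2=n!\,e^{o(N)}$. Hence (4) gives, whp,
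$$N^{-1}\log Z_J\ge\Phi_0-H-\tau^3/\delta-C\delta\log(1/\delta).$$
The failure probability tends to zero uniformly in $J$. By Markov's inequality, whp at least half of $\mathcal J$ satisfies this bound. Summing,
$$\liminf_N\Phi_N(\delta)\ge\Phi_0+c\tau-C\tau^{3/2}\log(1/\tau).$$
The right side exceeds $\Phi_0$ for small $\tau$. ∎

### C. Weight of the far branch

From here to the end of Section III, fix $\kappa>1$ and assume $0<\hat\epsilon\le\epsilon^\kappa$. Put
$$L=\log(1/\epsilon),\qquad\xi=\epsilon^\kappa L^2.$$
Call a pair $(J,u)$ *tight* if $|x_J|^2\le\xi N$. Removing elements from $J$ preserves tightness.

**Lemma 3.**

*(i) For small $\epsilon$, whp the integral of $1+|x|^2$ against $dZ$ over the pairs that are not tight is at most $e^{-LN}$.*

*(ii) A fixed set of size $n+k$, with $k\ge1$, belongs to a tight pair with probability at most $\big(e\xi N/(\epsilon k)\big)^{k/2}$.*

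*(iii) For fixed $\delta>0$ and small $\epsilon$, whp every tight pair has $|J|\le n+\delta N$.*

*Proof.* (i) On a pair that is not tight, the density of $dZ$ is at most
$$w_J\,\hat\epsilon^{-N/2}e^{-\xi N/(4\hat\epsilon)}\,e^{-|x|^2/4}.$$
The factor involving $\hat\epsilon$ increases on $(0,\xi/2]$, so it is at most $e^{N(\kappa L/2-L^2/4)}$. Also $\sum_Jw_J=1$, and whp $\int(1+|x|^2)e^{-|x|^2/4}du\le C^N$.

(ii) The minimum of $|x_J|^2$ over $u$ is the squared norm of the projection of $s_J$ onto a $k$-dimensional subspace independent of $s$. It stochastically dominates $\epsilon\chi_k^2$. Now use $\mathbb P(\chi_k^2\le t)\le(et/k)^{k/2}$.

(iii) Since $\xi/\epsilon\to0$, apply (ii) with $k=\lceil\delta N\rceil$ and a union bound over at most $2^N$ sets. ∎

We now show that the far branch gains nothing from the sets omitted in $W_\delta$, whatever the value of $\kappa$.

**Lemma 4.** *Fix $0<D_0\le1\le D_1$ and $\gamma>0$. For small $\epsilon$, whp*
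$$N^{-1}\log Z(\text{tight},\ D_0\le|u|^2\le D_1)\le\Phi_0+\Delta_++\gamma.$$

*Proof.* Let $\delta$ be small and $k=\lceil2\delta N\rceil$. For each set $A$ of size $k$, define a measure on the shell $D_0\le|u|^2\le D_1$ by
$$d\mu_A=\sum_{\substack{J'\subset A^c\\|J'|\le n-\delta N}}\ \prod_{i\in J'}(1-\hat\rho)\phi_{\hat\epsilon}(x_i)\prod_{i\notin J'\cup A}\hat\rho\,\phi_1(x_i)\,du.$$
Let $m_A$ be its mass, and set
$$Y_A=\int\prod_{i\in A}\phi_{\hat\epsilon}(x_i)\,d\mu_A,\qquad U_A=\int e^{-|x_A|^2/2}d\mu_A.$$
Any $J$ with $n-\delta N<|J|\le n+\delta N$ splits as $J'\cup A$ with $J'$ and $A$ as above. By Lemma 3(iii), the weight in question is at most $W_\delta(\epsilon,\hat\epsilon)+\sum_AY_A$. Also $\hat\rho^kU_A\le W_\delta(\epsilon,\hat\epsilon)$ for every $A$.

The measure $\mu_A$ is independent of $(s_i,g_i)_{i\in A}$, and on the shell each $x_i$ has variance in $[D_0,2D_1]$. Put $\theta=1/(4D_1)$. By (7), and by Jensen's inequality under $\mu_A/m_A$,
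$$\mathbb E\,\frac{Y_A}{m_A}\le D_0^{-k/2},\qquad\mathbb E\Big(\frac{m_A}{U_A}\Big)^\theta\le\sup_u\mathbb E\,e^{\theta|x_A|^2/2}\le2^{k/2},$$
where the supremum is over the shell. Let $T=N\binom Nk$. Markov's inequality and a union bound show that whp, for all $A$,
$$Y_A\le TD_0^{-k/2}\,(T2^{k/2})^{1/\theta}\,U_A.$$
For small enough $\delta$, the weight in question is thus at most $e^{\gamma N/3}W_\delta(\epsilon,\hat\epsilon)$. Lemma 1, applied with $\gamma/3$, completes the proof. ∎

## III. The branch close to the signal

Close to the signal, the decoder can use its spare large components to fit the small components of $s$. It has about $e^{NH}$ choices. The best one makes $n+k$ coordinates as small as $\sqrt{\hat\epsilon}$, where $k\approx2HN/((\kappa-1)L)$ for $\hat\epsilon=\epsilon^\kappa$. Each of the $k$ extra coordinates earns a factor $\hat\epsilon^{-1/2}$. This suggests the free entropy
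$$\Phi_0-H+\frac{\kappa H}{\kappa-1}=\Phi_0+\frac H{\kappa-1}.$$
We prove both the upper and the lower bound.

### A. Upper bound

**Lemma 5.** *Fix $\gamma>0$ and $a\in(0,1]$. There is $D_0\in(0,1]$ such that, for small $\epsilon$, whp*
$$N^{-1}\log Z(\text{tight},\ \epsilon^a-\epsilon\le|u|^2\le D_0)\le\Phi_0+\frac{aH}{\kappa-1}+\gamma.$$

*Proof.* Fix a small $\eta>0$. A pair in this event has $|x-s|\le2\sqrt{D_0N}$, and hence $|s_J|\le3\sqrt{D_0N}$ once $\xi\le D_0$. Whp any $\eta N$ components in $S$ have squared norm at least $c_\eta N$, with $c_\eta>0$. For $D_0$ small in terms of $\eta$, every such pair therefore satisfies
$$|J\cap S|\le\eta N,\qquad|x_{J^c}|^2\ge(\rho-\eta)N.$$
The number of sets with $|J\cap S|\le\eta N$ and $\big||J|-n\big|\le\eta N$ is at most $e^{H'N}$, where $H'\to H$ as $\eta\to0$. Take
$$k=\left\lceil\frac{2(H'+\eta)N}{(\kappa-1)L}\right\rceil.$$
Then $\log\big(\epsilon k/(e\xi N)\big)=(\kappa-1)L-O(\log L)$. Lemma 3(ii) and a union bound exclude such sets of size $n+k$. By passing to subsets, they also exclude all larger ones.

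Each remaining set contributes at most $w_Je^{-(\rho-\eta)N/2}I_J$, where $I_J=\int\prod_{i\in J}\phi_{\hat\epsilon}(x_i)\,du$ over the stated range of $u$. By (7), integrating over the corresponding range of $t=|u|$,
$$\mathbb EI_J\le\int\frac{nt^{n-1}\,dt}{(\epsilon+t^2)^{|J|/2}}\le\begin{cases}(1+nL)\,\epsilon^{-ak/2},&n\le|J|\le n+k,\\ nD_0^{(n-|J|)/2},&|J|<n.\end{cases}$$
In the first case we used $\epsilon+t^2\ge\epsilon^a$ and split the integral at $t=\sqrt\epsilon$.

The sets with $|J|<n-\eta N$ contribute at most $nD_0^{\eta N/2}$ in expectation. This is below $e^{N\Phi_0}$ if $D_0$ is small. The other sets number at most $e^{H'N}$, and they have $w_J\le\hat\rho^M(1-\hat\rho)^ne^{C\eta N}$. By Markov's inequality the exponent is whp at most
$$\Phi_0+(H'-H)+\frac{a(H'+\eta)}{\kappa-1}+C\eta.$$
Choose $\eta$ small enough. ∎

### B. Lower bound

**Lemma 6.** *Let $\hat\epsilon=\epsilon^\kappa$ and fix $\gamma>0$. For small $\epsilon$, whp there is a set $J$ with*
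$$N^{-1}\log Z_J\ge\Phi_0+\frac H{\kappa-1}-\gamma.$$

*Proof.* Write $o_\epsilon(1)$ for terms that vanish when $N\to\infty$ and then $\epsilon\to0$. Put $p=L^{-4}$. For a unit vector $\omega\in\mathbb R^n$, take $u=\sqrt{\epsilon(1-p)/p}\;\omega$. For $i\notin S$ we then have
$$x_i=\sqrt{\epsilon/p}\;X_i(\omega),\qquad X_i(\omega)=\sqrt p\,z_i+\sqrt{1-p}\;g_i\cdot\omega.$$
Let $\theta^2=\epsilon^{\kappa-1}L^{-5}$, so that $|X_i|\le\theta$ implies $x_i^2\le\hat\epsilon/L$. Define $\lambda$ by $e^{-\lambda}=\mathbb P(|z_1|\le\theta)$. Then $\lambda\sim(\kappa-1)L/2$ as $\epsilon\to0$. Fix $\eta\in(0,H)$, and put $r=(H-\eta)/\lambda$ and $j=n+\lfloor rN\rfloor$.

*Second moment.* With $d\omega$ the uniform probability on the sphere, let
$$Y=\sum_{J\subset S^c,\ |J|=j}\int\mathbf 1\Big\{\max_{i\in J}|X_i(\omega)|\le\theta\Big\}\,d\omega.$$
If $\omega\cdot\omega'=t$, then $X_i(\omega)$ and $X_i(\omega')$ have correlation $q=p+(1-p)t$. The conditional variance of one given the other is $1-q^2$. So both lie in $[-\theta,\theta]$ with probability at most $e^{-2\lambda+\ell}$, where
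$$\ell=\min\{\lambda,\,-\tfrac12\log(1-q^2)\}.$$
Consequently $\mathbb EY^2/(\mathbb EY)^2\le\mathbb E_t\,e^{\psi(\ell)}$. Here $\psi(\ell)=\log\mathbb E\,e^{\ell|J\cap J'|}$ for independent uniform $j$-subsets $J,J'$ of $S^c$.

With $N'=N-K$, for small $\epsilon$ and large $N$,
$$e^{\psi(\lambda)}=\frac{e^{j\lambda}}{\binom{N'}j}\sum_l\binom jl\binom{N'-j}le^{-l\lambda}\le\frac{e^{j\lambda}(1+e^{-\lambda/2})^N}{\binom{N'}j}\le e^{n\lambda-\eta N/2}.$$
The last step uses $\binom{N'}j=e^{N(H+o_\epsilon(1))}$. Since $\psi$ is convex and $\psi(0)=0$, it follows that $\psi(\ell)\le(n-3)\ell$ on $[0,\lambda]$ for large $N$.

The density of $t$ is at most $\sqrt n\,(1-t^2)^{(n-3)/2}$, and $1-q^2\ge(1-p)(1-t^2)$. Therefore, for large $N$,
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le2\sqrt n\,(1-p)^{-n/2}\le e^{pN}.$$

*Concentration.* Let $R=\max_\omega\#\{i\notin S:|X_i(\omega)|\le\theta\}$. We have shown that $\mathbb P(R\ge j)\ge\mathbb P(Y>0)\ge e^{-pN}$. Changing one pair $(z_i,g_i)$ changes $R$ by at most one. By the bounded differences inequality, each tail of $R$ at distance $b$ from its mean has probability at most $e^{-2b^2/N}$. Hence $\mathbb ER\ge j-\sqrt{p/2}\,N$, and whp $R\ge j-\sqrt p\,N$.

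Thus whp there are $J$ and $u$ with
$$|J|=n+(r-L^{-2})N+O(1),\qquad|x_J|^2\le\hat\epsilon N/L,\qquad|u|^2\le\epsilon L^4.$$
In particular $Q_J\le N/L+|x|^2\le(\rho+o_\epsilon(1))N$.

*Determinant.* By (6),
$$\det(G^TV_J^{-1}G)\le\hat\epsilon^{-n}\det(G_J^TG_J+4N\hat\epsilon I).$$
The logarithm of the last determinant is $\hat\epsilon^{-1/2}$-Lipschitz in $G_J$ for the Frobenius norm. By Gaussian concentration and a union bound, it is whp within $N^{3/4}$ of its mean for all $J$ simultaneously.

For our size $|J|$, the aspect ratio of $G_J$ is $1+o_\epsilon(1)$. The Marchenko–Pastur law of ratio one has logarithmic mean $-1$. So the mean of the log-determinant is at most $n\log(n/e)+o_\epsilon(1)N$, and the leading term cancels against $\Gamma_n$ in (4). We obtain
$$N^{-1}\log Z_J\ge\Phi_0-H+\frac{\kappa Lr}2-o_\epsilon(1)=\Phi_0-H+\frac{\kappa(H-\eta)}{\kappa-1}-o_\epsilon(1).$$
Choose $\eta$ small enough. ∎

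## IV. Phase diagram for an underestimated variance

### A. The reconstruction phase

*Proof of Theorem 2(a).* We first show that the posterior probability of $|u|^2\ge\epsilon^a$ tends to zero in probability.

Suppose $\kappa\le1$. For $J=S^c$, the choice $u=0$ gives $Q_J\le2N$ whp. Also $\det(G^TV_J^{-1}G)\le(4N/\hat\epsilon)^n$. Hence (4) gives
$$Z\ge e^{-CN}\epsilon^{-\kappa(M-K)/2}.$$
Since $a<\kappa$, comparison with (8) at $D=\epsilon^a$ proves the claim for small $\epsilon$.

Suppose $1<\kappa<\kappa_-$. Choose $\gamma>0$ with
$$\frac H{\kappa-1}>\max\Big\{\Delta_+,\ \frac{aH}{\kappa-1}\Big\}+3\gamma.$$
Take $D_0$ from Lemma 5. By (8), we may take $D_1$ so large that whp $Z(|u|^2\ge D_1)\le e^{N(\Phi_0-1)}$. The rest of the event $|u|^2\ge\epsilon^a$ is covered by Lemmas 3(i), 4 and 5. Each part has weight exponentially smaller than the lower bound of Lemma 6, which proves the claim.

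Given $J$, the posterior is Gaussian with covariance at most $I$. Its mean has squared norm at most $Q_J\le|s|^2/\hat\epsilon$. Thus $\mathbb E\langle|x-s|^4\rangle=O(N^2)$ at fixed $\hat\epsilon$. By Cauchy–Schwarz, the event $|u|^2\ge\epsilon^a$ contributes $o(N)$ to $\mathbb E\langle|x-s|^2\rangle$. Its complement contributes at most $\epsilon^a\,\mathbb E\|G\|^2\le4\epsilon^aN$ for large $N$. Jensen's inequality finishes the proof. ∎

### B. The failure phase

Posterior samples could be far from $s$ while their mean is close to it. We exclude this by a cavity argument on one component.

*Proof of Theorem 2(b).* Assume first that $0<\hat\epsilon\le\epsilon^\kappa$.

*Step 1: samples are far from the signal.* We have $H/(\kappa-1)<\Delta_-$. So Lemma 1 provides $\gamma>0$ such that, for small $\epsilon$, whp
$$N^{-1}\log Z\ge\Phi_0+\frac H{\kappa-1}+2\gamma.$$
Apply Lemma 3(i), Lemma 5 with $a=1$, and (8). Whp all but an exponentially small part of the posterior lies in a shell $D_0\le|u|^2\le D_1$, where $D_0$ and $D_1$ do not depend on $\epsilon$ or $\hat\epsilon$. Lemma 3(i) also gives, whp,
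$$\langle|x_J|^2\rangle\le2\xi N.\tag{10}$$

*Step 2: the error is spread over $S$.* For $0<\zeta<\sqrt{D_0}$, let $\mathcal B$ be the part of the shell where $|g_i\cdot u|<\zeta$ for at least half of the $i\in S$. For $i\in S$, the average of $\phi_v(s_i+g_i\cdot u)$ over $s_i$ is at most one. On the shell, $\mathbb P(|g_i\cdot u|<\zeta)\le\zeta/\sqrt{D_0}$. Using (7) off $S$, we get
$$\mathbb EZ(\mathcal B)\le2^KD_1^{n/2}D_0^{-N/2}\big(\zeta/\sqrt{D_0}\big)^{K/2}.$$
Fix $\zeta$ so that this is below $e^{N\Phi_0}$. Suppose $1\in S$. By exchangeability,
$$\mathbb E\,\hat P(|x_1-s_1|\ge\zeta\mid y)\ge\tfrac12-o(1).\tag{11}$$

*Step 3: a spread posterior has a displaced mean.* Freeze $G$ and all $s_i$ with $i\ne1$, and regard $t=s_1$ as a variable. The posterior law of $v=x_1-s_1=g_1\cdot u$ is proportional to
$$\big[\hat\rho\,\phi_1(t+v)+(1-\hat\rho)\,\phi_{\hat\epsilon}(t+v)\big]\,\Lambda(dv),$$
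where the finite measure $\Lambda$ does not depend on $t$. Let $\pi(t)$ be the posterior probability that $1\in J$. Let $m(t)$ and $\nu(t)$ be the mean and variance of $v$ given $1\notin J$. Differentiation gives $m'=-\nu$. Moreover
$$\langle x_1\rangle-s_1=d(t)+\langle x_1\mathbf 1_{1\in J}\rangle,\qquad d(t)=(1-\pi(t))\,m(t)-\pi(t)\,t.\tag{12}$$
We claim that there is $b=b(\zeta)>0$ such that, for every $\Lambda$ and for $t$ standard Gaussian,
$$\mathbb P_t(|d(t)|>b)\le b\quad\Longrightarrow\quad\mathbb E_t\,\hat P(|v|\ge\zeta\mid y)\le\tfrac14.\tag{13}$$

For small $b$, the hypothesis gives points $t_+\in[2,3]$ and $t_-\in[-3,-2]$ at which $|d|\le b$. The number $d(t_+)$ is a convex combination of $m(t_+)$ and $-t_+<-b$, so $m(t_+)\ge-b$. Similarly $m(t_-)\le b$. Since $m'=-\nu\le0$, it follows that
$$|m|\le b\ \text{ on }[-2,2],\qquad\int_{-2}^2\nu(t)\,dt\le2b.$$
Whenever $\sqrt b\le|t|\le2$ and $|d(t)|\le b$, we then have $\pi(t)\le2\sqrt b$. Also $\hat P(|v|\ge\zeta\mid y)\le\pi+(\nu+m^2)/\zeta^2$. The expectation in (13) is therefore at most
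$$\mathbb P(|t|>2)+4\sqrt b+3b/\zeta^2,$$
which is below $1/4$ for small $b$. This proves (13).

*Step 4: conclusion.* By (11), the conclusion of (13) fails with probability at least $1/3-o(1)$ over the frozen variables. Hence $\mathbb P(|d|>b)\ge b/3-o(1)$. By (10) and exchangeability, the term $\langle x_1\mathbf 1_{1\in J}\rangle$ in (12) exceeds $b/2$ in absolute value with probability at most $8\xi/(\rho b^2)+o(1)$. For small $\epsilon$ and large $N$ we conclude that
$$\mathbb P\big(|\langle x_1\rangle-s_1|\ge b/2\big)\ge b/4.$$
All estimates were uniform in $\hat\epsilon\in(0,\epsilon^\kappa]$. Letting $\hat\epsilon\downarrow0$ at fixed $N$ extends this inequality to $\hat\epsilon=0$. Summing over $S$ gives $E_N\ge(K/N)\,b^3/16$. ∎

### C. Sharpness and the exactly sparse prior

*Proof of Theorem 2(c).* Every argument above applies along any sequence of sizes. By a diagonal extraction, pass to a subsequence on which $\Phi_N(\delta)$ converges for every rational $\delta$. As $\Phi_N$ is non-increasing in $\delta$, the two suprema in (9) then agree. ∎

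*Proof of Theorem 1.* By Lemma 2, $\kappa_+$ is finite. Theorem 2(b) thus gives the result for $\epsilon$ below some $\epsilon_0>0$.

For $\epsilon\ge\epsilon_0$, let $\Sigma=\operatorname{diag}(\sigma_i^2)$. Even for a decoder that knows $S$, the conditional covariance of $s$ is $G(G^T\Sigma^{-1}G)^{-1}G^T$. Its trace is at least $n\epsilon$, so every estimator has MSE at least $\beta\epsilon\ge\beta\epsilon_0$. ∎

## V. Discussion

### A. Message passing is more stable than the posterior

Take $\hat\rho=\rho$, and let $f(v,\cdot)$ be the Gauss–Bernoulli posterior mean in scalar Gaussian noise of variance $v$. The state evolution for exactly sparse signals is
$$E^0=\rho,\qquad E^{t+1}=\mathbb E\Big[f\big(E^t/\alpha,\ s+\sqrt{E^t/\alpha}\,z\big)-s\Big]^2,$$
where $s$ is Gauss–Bernoulli and $z$ is standard Gaussian. Assume that $E^t\to0$. This is the regime $\alpha>\alpha_{\rm BP}$ of [1] at $\epsilon=0$.

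**Corollary.** *Under this assumption, run approximate message passing with the denoisers $f(E^t/\alpha,\cdot)$ on the approximately sparse signal. For every $\eta>0$ there are $t$ and $\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$, its large-system squared error per component after $t$ iterations is below $\eta$.*

*Proof.* The denoisers are Lipschitz. By the state evolution theorem [14], the error after $t$ iterations converges almost surely to a number $E^t(\epsilon)$. It obeys the recursion above with the same denoisers, with $s$ drawn from the two-Gaussian law and with noise variance $E^t(\epsilon)/\alpha$. By induction on $t$, we have $E^t(\epsilon)\to E^t$ as $\epsilon\to0$. ∎

Taking $\eta$ below the constant of Theorem 1 shows that this algorithm beats the exact posterior mean for the same prior. Its success on these signals therefore cannot be explained by its computing that mean.

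### B. Overfitting before the transition

For every $\kappa>1$ and $\delta>0$, Lemmas 1–3 show that, for small $\epsilon$, a posterior sample whp labels at least $(\alpha-\delta)N$ components as large. The true number is about $\rho N$. In the range $1<\kappa<\kappa_-$ the support is thus badly overestimated, although the MSE has the optimal exponent.

### C. What remains open

We have not proved that $\kappa_-=\kappa_+$ along the full sequence of sizes, and we have no formula for $\Delta_\pm$. The kernel representation is a spherical perceptron whose potential depends on the row through $s_i$. The limiting free energy has recently been obtained for a bounded continuous potential common to all rows [15]. Extending that result is a natural route to both questions.

Our proofs are for iid Gaussian matrices and Gaussian large components. In particular, the proof that $\Delta_->0$ uses that large components can take values near zero. We do not treat large components bounded away from zero, or the seeding matrices of [1].
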